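# Limits of Data Spectroscopy at One Bandwidth: Log-Concave Densities and Mixtures with the Spectrum of a Single Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Data spectroscopy infers the parameters of a Gaussian model from a convolution operator whose eigenvalues, for a univariate Gaussian, form a geometric sequence. We ask whether this spectrum can also certify the model. At any one fixed bandwidth it cannot, even if all population eigenvalues are known exactly. We construct an infinite-dimensional family of smooth, strongly log-concave densities with exactly the eigenvalues of a given nondegenerate Gaussian. On the line, every sufficiently small odd Schwartz perturbation of the density ratio is cancelled by a unique small even one. Asymmetry is necessary: a symmetric distribution on the line with the Gaussian spectrum is Gaussian.

We also show that, among all distributions, distinct eigenvalues and the centers of their eigenfunctions can be prescribed independently. As a consequence, a univariate Gaussian has exactly the spectrum of mixtures with any number of components and any means, with specific weights. Their components are nearly Gaussian when the means are far apart.

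## 1. Introduction

Spectral methods study a distribution $p$ on $\mathbb R^d$ through the operator

$$\mathcal G_p^\omega f(y)=\int K(x,y)f(x)\,dp(x),\qquad K(x,y)=e^{-\|x-y\|^2/(2\omega^2)},$$

which can be approximated from data by a kernel matrix. For $p=N(\mu,\sigma^2)$ its eigenvalues are known explicitly [13, 11]:

$$\lambda_n=(1-r)r^n\quad(n\ge0),\qquad \frac{r}{(1-r)^2}=\frac{\sigma^2}{\omega^2},\quad 0<r<1.\tag{1}$$

Shi, Belkin and Yu [11] turned this formula into an estimation method. They recover the variance from $\lambda_1/\lambda_0$, the mean from the top eigenfunction, and the components of a separated mixture from the eigenfunctions that keep one sign. Their later work [12] applies the last idea to clustering.

For a univariate component the method uses two eigenvalues and assumes the Gaussian form. One might hope that the remaining eigenvalues would verify that assumption, just as a full set of spectral lines identifies a substance. We show that this improvement is impossible at a single bandwidth. The results can be summarized in three observations.

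**Observation 1. (Single component)** Near a univariate Gaussian, the eigenvalues place no constraint on the odd part of the density, and they determine the even part from it (Theorem 1). The resulting densities are smooth and strongly log-concave. No finite list of additional continuous statistics distinguishes all of them (Corollary 2).

**Observation 2. (Mixture of components)** Distinct eigenvalues place no constraint on where the eigenfunctions are centered (Theorem 2). In particular, the spectrum (1) is compatible with any number of clusters at any locations (Corollary 3).

**Observation 3. (Sharpness)** On the line, the spectrum (1) does identify the Gaussian if all eigenfunctions have the same center, as happens under symmetry (Theorem 3).

For an illustration take $\omega=1$. The distribution $N(0,2)$ has eigenvalues $\frac12,\frac14,\frac18,\dots$, and so do infinitely many skewed, strongly log-concave densities. For large $\tau$, so does a distribution close to $\frac23N(0,\frac49)+\frac13N(\tau,\frac49)$.

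The closest earlier results concern differential operators. McKean and Trubowitz [9] described potentials isospectral to the harmonic oscillator (see also [3]), and the division of roles between odd and even parts is familiar from Sturm–Liouville theory [10]. Those proofs rely on the differential equation, and we know of no counterpart to it for $\mathcal G_p^\omega$. Prescribing the eigenvalues of a fixed matrix by diagonal scaling is a classical problem, treated by fixed point and degree arguments [6, 4]. We borrow that strategy for Theorem 2, where the points also move and the centers are prescribed. Isospectral integral operators with different kernels appear in [1], whereas our kernel is fixed. To our knowledge, log-concave examples and the freedom of the centers have not previously been established for $\mathcal G_p^\omega$.

All our results concern the population operator. They do not contradict the consistency of spectroscopic estimators within the Gaussian model.

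Section 2 states the main theorem and reduces it to a system of equations, which Section 3 solves. Section 4 treats centers, symmetry and mixtures, and Section 5 concludes.

## 2. Setting Up the Problem: Single Component in $\mathbb R$

For a finite positive measure $p$, the operator $\mathcal G_p^\omega$ on $L^2(p)$ is positive and has trace $p(\mathbb R^d)$. It is injective because the Gaussian has a positive Fourier transform. We write $\lambda_0\ge\lambda_1\ge\cdots$ for its eigenvalues and $\phi_n$ for orthonormal eigenfunctions, extended to $\mathbb R^d$ by the eigenvalue equation.

**Definition 1** *Let $\mathcal F$ be the space of smooth real functions $u$ on $\mathbb R$ for which all the norms*
$$|u|_k=\sum_{0\le i\le l,\ i+l\le k}\|x^iu^{(l)}\|_{L^2(dx)}$$
*are finite. For a Schwartz function $v$ put $\nu(v)=\max_{l\le14}\sup_x(1+|x|)^{14}|v^{(l)}(x)|$.*

Functions in $\mathcal F$ and all their derivatives are bounded and vanish at infinity.

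**Theorem 1** *Fix $\sigma,\omega>0$ and let $p_0$ be the density of $N(0,\sigma^2)$. There are $\epsilon_0,\epsilon_1,C>0$ with the following property. For every odd Schwartz function $v$ with $\nu(v)\le\epsilon_0$, there is exactly one even $h\in\mathcal F$ with $|h|_4\le\epsilon_1$ such that*
$$p_v=(1+v+h)\,p_0$$
*is a probability density with the eigenvalues (1). Moreover,*
$$|h|_4\le C\nu(v)^2,\qquad \sup_x\left|(\log p_v)''+\sigma^{-2}\right|\le C\nu(v)\le\tfrac12\sigma^{-2},$$
*and $v\mapsto p_v$ is continuous from the norm $\nu$ to total variation.*

Since $p_v/p_0\to1$ at infinity, $p_v$ is Gaussian only when $v=0$.

Let $\psi_n$ be the orthonormal Hermite functions. Put
$$a=(x+\partial)/\sqrt2,\qquad H=a^*a=\tfrac12(-\partial^2+x^2-1),$$
so that $a\psi_n=\sqrt n\,\psi_{n-1}$ and $H\psi_n=n\psi_n$. Mehler's formula states that, for $|z|<1$,

$$\sum_nz^n\psi_n(x)\psi_n(y)=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\left(-\frac{1-z}{1+z}\,\frac{x^2+y^2}{2}-\frac{z(x-y)^2}{1-z^2}\right).\tag{2}$$

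In Sections 2 and 3 we rescale $x$ so that $\omega^2=(1-r^2)/(2r)$. Then (2) shows that $\sqrt{p_0(x)}K(x,y)\sqrt{p_0(y)}$ is the kernel of $(1-r)r^H$. Hence for $p=(1+u)p_0$ with $\|u\|_\infty<1$, the operator $\mathcal G_p^\omega/(1-r)$ has the same eigenvalues as $(1+u)r^H$ and as $r^{H/2}(1+u)r^{H/2}$.

The following reduction uses the $\Gamma$-operation of Friedrichs [5]. Set
$$\gamma(j)=\frac{r^j}{1-r^j}\quad(j\in\mathbb Z\setminus\{0\}),\qquad\gamma(0)=0,\qquad\Gamma_n=\gamma(H-n).$$
Note that $|\gamma|\le1/(1-r)$.

**Proposition 1** *Suppose $\|u\|_\infty<1-r$. Then $(1+u)p_0$ is a probability density with the eigenvalues (1) if and only if*
$$\langle\psi_n,(I-u\Gamma_n)^{-1}u\psi_n\rangle=0\quad\text{for all }n\ge0.\tag{3}$$

*Proof.* Subscripts on vectors denote Hermite coefficients. Suppose the $n$th equation holds. Put $z=(I-u\Gamma_n)^{-1}u\psi_n$ and $t=\psi_n+\Gamma_nz$, so that $z=ut$ and $z_n=0$. Since $\gamma(j)=r^j(1+\gamma(j))$ for $j\ne0$, the nonzero vector $f=t+z$ satisfies $r^{H-n}f=t$. Therefore $(1+u)r^Hf=r^nf$.

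Conversely, given such an eigenvector $f$, put $t=r^{H-n}f$ and $z=f-t=ut$. Then $z_n=0$ and $t=t_n\psi_n+\Gamma_nz$, so $z=t_n(I-u\Gamma_n)^{-1}u\psi_n$. If $t_n=0$, then $f=0$. Thus $t_n\ne0$, and the $n$th equation holds.

By the min–max principle, the $m$th eigenvalue of $r^{H/2}(1+u)r^{H/2}$ lies strictly between $r^{m+1}$ and $r^{m-1}$. So $r^n$ is an eigenvalue only if it is the $n$th one. Finally, (1) gives trace one and hence total mass one. ∎

Write $w_{mn}=\int w\psi_m\psi_n\,dx$ and $Lw=(w_{nn})_{n\ge0}$. Expanding (3) gives

$$Lu+Q(u)=0,\qquad Q(u)_n=\sum_{k\ge2}\langle\psi_n,(u\Gamma_n)^{k-1}u\psi_n\rangle.\tag{4}$$

The map $L$ annihilates odd functions, which explains Theorem 1 to first order. The difficulty is that inverting $L$ on even functions costs half a derivative, so a direct operator norm bound on $Q$ does not close the iteration. We will estimate $Q$ with one of its factors measured in the weak norm that $L$ itself controls.

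## 3. Isospectral Deformations of a Single Component

For a sequence $c=(c_n)_{n\ge0}$ define $(Sc)_n=c_{n+1}$, $\Delta=S-I$ and $(\Theta c)_n=2n(c_n-c_{n-1})$. Put
$$\|c\|_0=\sup_{M\ge1}M^{-1/8}\Big(\sum_{n<M}c_n^2\Big)^{1/2},\qquad\|c\|_s=\max_{i\le s}\|\Theta^ic\|_0.$$
Let $Y$ be the space of sequences for which all these norms are finite. For a function $w$, define the weak norm
$$[w]=\max\left\{\|(w_{nn})_n\|_0,\ \|(w_{n,n+1})_n\|_0\right\}.$$
For even $w$ we have $[w]=\|Lw\|_0$.

Let $Ew=xw'-\frac12w''$. A *word* is a product of the operators $\partial$ and $E$. Its *weight* counts $1$ for each $\partial$ and $2$ for each $E$. Constants below may depend on $r$, and $\|\cdot\|$ without a subscript is the $L^2(dx)$ norm.

The Hermite recurrences give $(\psi_n\psi_{n+1})'=\sqrt{2(n+1)}\,(\psi_n^2-\psi_{n+1}^2)$. Integrating by parts, we obtain for $w\in\mathcal F$

$$(w')_{n,n+1}=\sqrt{2(n+1)}\,(\Delta Lw)_n.\tag{5}$$

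Applying the recurrences to $x\psi_n^2$ and $(\psi_n^2)'$ then gives

$$L(xw')=\tfrac12(S+I)\Theta Lw,\qquad L(w'')=(S-I)\Theta Lw,\qquad LE=\Theta L.\tag{6}$$

We also need a standard bound. The function $\psi_n'^2+(2n+1-x^2)\psi_n^2$ has derivative $-2x\psi_n^2$, and its value at $0$ is $O(\sqrt{n+1})$ by Stirling's formula. Hence $\psi_n^2\le C(n+1)^{-1/2}$ for $x^2\le n+\frac12$. Splitting the integral there yields

$$\int|w|\psi_n^2\,dx\le C(n+1)^{-1/2}\left(\|w\|_{L^1}+\|xw\|_\infty\right).\tag{7}$$

### 3.1. The Linear Problem

For each $j\ge0$, the Laguerre functions
$$\ell_n^j(t)=\sqrt{n!/(n+j)!}\;t^{j/2}L_n^{(j)}(t)\,e^{-t/2}$$
are orthonormal on $(0,\infty)$. We use the classical identity (see [2])

$$\int e^{i\xi x}\psi_n\psi_{n+j}\,dx=(i\,\mathrm{sgn}\,\xi)^j\,\ell_n^j(\xi^2/2).\tag{8}$$

It implies that two diagonals of a multiplication operator control all the others.

**Lemma 1** *For $w\in\mathcal F$ and integers $j\ge0$, $M\ge1$,*
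$$\sum_{n<M}w_{n,n+j}^2\le[w]^2(M+j)^{1/4}.$$

*Proof.* Write $j=2l+e$ with $e\in\{0,1\}$. By (8), $w_{n,n+j}=(-1)^l\Lambda_e(\ell_n^j)$, where
$$\Lambda_e(f)=\frac1{2\pi}\int\hat w(\xi)(i\,\mathrm{sgn}\,\xi)^ef(\xi^2/2)\,d\xi.$$
The orthonormal functions $\ell_n^j$, $n<M$, lie in the span of the orthonormal functions $\ell_n^e$, $n<M+l$. Bessel's inequality for $\Lambda_e$ on this span bounds the sum by $\sum_{n<M+l}w_{n,n+e}^2$. ∎

Next we invert $L$. The functions dual to the $\psi_n^2$ are known in quantum tomography as pattern functions [8]. What we need are estimates for their sums.

**Lemma 2** *There is a linear map $R$ from $Y$ to the even functions in $\mathcal F$ such that $LR=I$ and:*

(a) *$|Rc|_{2s}\le C_s\|c\|_{s+1}$;*

(b) *$[E^sRc]=\|\Theta^sc\|_0$;*

(c) *$[DRc]\le C_s(\|c\|_{s-1}\|c\|_s)^{1/2}$ for every word $D$ of weight less than $2s$;*

(d) *on sets bounded in $\|\cdot\|_3$, the map $R$ takes coordinatewise convergence to convergence in $|\cdot|_4$.*

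*Proof.* For finitely supported $c$, put $f=\sum c_n\ell_n^0$ and define
$$\widehat{Rc}(\xi)=\pi|\xi|f(\xi^2/2).$$
Then $LRc=c$ by (8). The Fourier transforms obtained in this way are exactly the functions $|\xi|e^{-\xi^2/4}$ times a polynomial in $\xi^2$. Thus this range of $R$ is invariant under $x\partial$ and $\partial^2$.

The Laguerre recurrence gives $\int tf^2\,dt=\sum(n+1)(\Delta c)_n^2$. By Plancherel and Cauchy–Schwarz,

$$\|Rc\|^2=\pi\int_0^\infty\sqrt{2t}\,f^2\,dt\le C\Big(\sum c_n^2\Big)^{1/2}\Big(\sum\frac{(\Theta c)_{n+1}^2}{n+1}\Big)^{1/2}.\tag{9}$$

By induction on $l$, the operator $\prod_{i<l}(\Theta/2-i)$ sends $c$ to the sequence $n(n-1)\cdots(n-l+1)(\Delta^lc)_{n-l}$. So $\|c\|_s$ is equivalent to
$$\max_{l\le s}\big\|\big((n+1)^l(\Delta^lc)_n\big)_n\big\|_0.$$
In particular $S$ is bounded in every $\|\cdot\|_s$.

Choose a smooth $\chi$ supported in $[\frac12,2]$ with $\sum_{M=1,2,4,\dots}\chi(t/M)=1$ for $t\ge1$. For $c\in Y$ put $c_n^M=\chi((n+1)/M)c_n$. The equivalent norm and the discrete product rule give $\|c^M\|_s\le C_s\|c\|_s$, uniformly in $M$.

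Let $P$ be a product of at most $s$ factors $x\partial$ or $\partial^2$. By (6), $PRc^M=Re$, where $\|e\|_1\le C_s\|c\|_{s+1}$ and $e$ is supported within distance $s$ of the support of $c^M$. For $e$, the two sums in (9) are at most $C_sM^{1/4}\|e\|_1^2$ and $C_sM^{-3/4}\|e\|_1^2$. Hence
$$\|PRc^M\|\le C_sM^{-1/8}\|c\|_{s+1}.$$

Now let $i\le l$ and $i+l\le2s$. If $i+l$ is even, $x^i\partial^l$ is a linear combination of such products. If it is odd, $x^i\partial^l$ is $\partial$ times a combination of products of at most $s-1$ factors, and we use $\|w'\|^2\le\|w\|\|w''\|$. Thus
$$|Rc^M|_{2s}\le C_sM^{-1/8}\|c\|_{s+1}.$$
Defining $Rc=\sum_MRc^M$ gives $LR=I$ and (a), and dominated convergence gives (d). Part (b) follows from (6).

For (c), use $E\partial=\partial(E-1)$ to write $D$ as a power of $\partial$ times a polynomial in $E$. If the weight is even, (6) gives $[DRc]\le C_s\|c\|_{s-1}$. Otherwise $DRc=w'$ with $w$ even, and $e=Lw$ satisfies $\|e\|_0\le C_s\|c\|_{s-1}$ and $\|e\|_1\le C_s\|c\|_s$. By (5), $(w')_{n,n+1}^2=(\Delta e)_n(\Theta e)_{n+1}$. Cauchy–Schwarz completes the proof. ∎

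### 3.2. The Nonlinear Terms

**Definition 2** *A **chain** with factors $u_1,\dots,u_k\in\mathcal F$ is a linear map $A$, defined on finite combinations of Hermite functions by*
$$A\psi_n=u_1\gamma_1(H-n)\,u_2\cdots\gamma_{k-1}(H-n)\,u_k\psi_n,$$
*where the functions $\gamma_i:\mathbb Z\to\mathbb R$ are bounded by $1/(1-r)$. We write $A_{mn}=\langle\psi_m,A\psi_n\rangle$ and $\operatorname{diag}A=(A_{nn})_n$.*

Chains take values in the Schwartz space, which justifies the algebra below.

**Lemma 3** *There is $C_0$ such that, for every chain and every $i\le k$,*
$$\|\operatorname{diag}A\|_0\le C_0^k\,[u_i]\prod_{l\ne i}|u_l|_4.$$

*Proof.* Put $W_n=(I+(H-n)^2/(n+1))^{1/2}$. For Schwartz $f$ we have
$$(H-n)(uf)=u(H-n)f-u'f'-\tfrac12u''f,$$
$$\|f'\|^2\le\langle f,(2H+1)f\rangle\le3(n+1)\|W_nf\|^2.$$
Consequently

$$\|W_nuf\|\le C|u|_4\|W_nf\|.\tag{10}$$

For $w\in\mathcal F$, integrating $w'$ from infinity gives $|x|w(x)^2\le\|xw'\|^2$. So (7), applied to the squares of $u,u',u''$, gives $\|u^{(l)}\psi_n\|\le C|u|_4(n+1)^{-1/4}$ for $l\le2$. Since $\psi_n'=\sqrt{n/2}\,\psi_{n-1}-\sqrt{(n+1)/2}\,\psi_{n+1}$, the commutator identity above yields

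$$\|W_nu\psi_n\|\le C|u|_4(n+1)^{-1/4}.\tag{11}$$

Write $w=u_i$, and normalize the other factors so that $|u_l|_4=1$. Moving the operators that precede $w$ across the inner product gives $A_{nn}=\langle f^n,w\tilde f^n\rangle$. Since $W_n$ commutes with functions of $H$, (10) and (11) show that each $f\in\{f^n,\tilde f^n\}$ either equals $\psi_n$ or satisfies $\|W_nf\|\le C^k(n+1)^{-1/4}$. In both cases
$$\sum_j\frac{\langle f,\psi_{n+j}\rangle^2}{\kappa_n(j)}\le C^{2k},\qquad\kappa_n(j)=\mathbf 1_{j=0}+\frac{\sqrt{n+1}}{n+1+j^2},$$
where terms with negative indices are zero. By Cauchy–Schwarz,
$$A_{nn}^2\le C^{4k}\sum_{j,j'}\kappa_n(j)\kappa_n(j')\,w_{n+j,n+j'}^2.$$

Consider a block $M\le n+1<2M$. On it $\kappa_n\le\sqrt2\,\kappa_{M-1}$, and Lemma 1 gives
$$\sum_{n<2M}w_{n+j,n+j'}^2\le C[w]^2M^{1/4}(1+|j|/M)^{1/4}(1+|j'|/M)^{1/4}.$$
Also $\sum_j\kappa_{M-1}(j)(1+|j|/M)^{1/4}\le C$, uniformly in $M$. The sum of $A_{nn}^2$ over the block is therefore at most $C'^k[w]^2M^{1/4}$. Summing over dyadic blocks proves the lemma. ∎

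Fix $\delta\in(0,1]$ so small that $|u|_4\le\delta$ implies $\|u\|_\infty<1-r$, and so that
$$C_0\delta\le\tfrac12,\qquad\sum_{k\ge2}kC_0^k\delta^{k-1}\le\tfrac14.$$

**Proposition 2** *If $u,\tilde u\in\mathcal F$ and $|u|_4,|\tilde u|_4\le\delta$, then*

$$\|Q(u)-Q(\tilde u)\|_0\le\tfrac14[u-\tilde u],\tag{12}$$

$$\|\Theta^sQ(u)\|_0\le\frac{|u|_4}{4\delta}[E^su]+C_s|u|_{s+4}(1+|u|_{s+4})^{2s}\max_D\,[Du].\tag{13}$$

*The maximum is over words of weight less than $2s$, and the second term is absent for $s=0$.*

*Proof.* For (12), replace the factors in each term of (4) one at a time and apply Lemma 3, choosing $u-\tilde u$ as the distinguished factor.

For (13) we need a product rule for $\Theta$. For a linear map $A$ from finite Hermite sums to the Schwartz space, define
$$\nabla A=\sqrt2(aA-Aa),\qquad\mathcal EA=HA+AH-2a^*Aa.$$
In terms of entries,
$$(\nabla A)_{mn}=\sqrt{2(m+1)}A_{m+1,n}-\sqrt{2n}A_{m,n-1},$$
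$$(\mathcal EA)_{mn}=(m+n)A_{mn}-2\sqrt{mn}A_{m-1,n-1}.$$
Thus $\operatorname{diag}\mathcal EA=\Theta\operatorname{diag}A$. Moreover, $\mathcal E$ commutes with entrywise multiplication by a function of $m-n$, and $\nabla$ does so after a shift of that function.

For a multiplication operator $w$ we have $\nabla w=w'$ and $\mathcal Ew=Ew$. Expanding and using $a^*w-wa^*=-w'/\sqrt2$ gives
$$\nabla(wA)=w'A+w\nabla A,\qquad\mathcal E(wA)=(Ew)A+w\,\mathcal EA-w'\,\nabla A.$$
By induction on $k$, $\mathcal E$ turns a chain of length $k$ into a signed sum of $k+\binom k2\le k^2$ chains. In each of them, either $E$ is applied to one factor or $\partial$ is applied to each of two different factors.

It follows that $\Theta^s$ turns the $k$th term of $Q(u)$ into at most $k^{2s}$ signed diagonals of chains. Their factors are $D_1u,\dots,D_ku$, for words of total weight $2s$. At most $k$ of these chains have all the weight on one factor, which is then $E^su$. By Lemma 3 they contribute the first term of (13).

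In every other chain, between $2$ and $2s$ factors are differentiated. Apply Lemma 3, distinguishing a factor of largest weight. Each remaining differentiated factor has weight at most $s$, so its $|\cdot|_4$ norm is at most $C_s|u|_{s+4}$. The undifferentiated factors have norm at most $\delta$. Since $\sum_kk^{2s}C_0^k\delta^{k-2s}<\infty$, these chains contribute the second term. ∎

### 3.3. Proof of Theorem 1

Put $\eta=\nu(v)$. We seek $h=Rc$. Since $Lv=0$, equation (4) becomes
$$c=Tc,\qquad Tc=-Q(v+Rc).$$
By (7), $[Dv]$ is finite for every word $D$, and it is at most $C\eta$ when the weight is at most $14$. Also $|v|_{12}\le C\eta$.

**Step 1. Low norms.** Let $c\in Y$ with $\|c\|_7\le\eta$, and put $u=v+Rc$. Lemma 2 gives $|u|_{12}\le C\eta$, which is at most $\delta$ if $\epsilon_0$ is small. It also bounds by $C\eta$ every weak norm occurring in (13) for $s\le7$. Thus, for small $\epsilon_0$,

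$$\|Tc\|_7\le C\eta^2\le\eta.\tag{14}$$

**Step 2. High norms.** Set $B_7=\eta$. Let $s\ge8$, and suppose in addition that $\|c\|_{s-1}\le B_{s-1}$. Since $s+4\le2(s-2)$, Lemma 2(a) bounds $|u|_{s+4}$ in terms of $v$ and $B_{s-1}$. By (13) and Lemma 2(b),(c),
$$\|\Theta^sTc\|_0\le\tfrac14\|c\|_s+C(s,v,B_{s-1})\left(1+\|c\|_s^{1/2}\right).$$
Choose $B_s\ge B_{s-1}$ so large that the right side is at most $B_s$ whenever $\|c\|_s\le B_s$. Then $T$ maps the set
$$\mathcal B=\{c:\ \|c\|_s\le B_s\text{ for all }s\ge7\}\subset Y$$
into itself.

**Step 3. Fixed point.** The set $\mathcal B$ contains $0$. It is complete in $\|\cdot\|_0$, because each $\|\cdot\|_s$ is lower semicontinuous under coordinatewise convergence. By (12) and Lemma 2(b), $T$ contracts $\|\cdot\|_0$ by the factor $\frac14$. So it has a fixed point $c\in\mathcal B$, and Proposition 1 shows that $h=Rc\in\mathcal F$ gives the required density.

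By (14), $|h|_4\le C\eta^2$. Hence $v+h$ and its first two derivatives are uniformly $O(\eta)$, which proves the bound on $(\log p_v)''$ for small $\epsilon_0$.

**Step 4. Uniqueness and continuity.** Take $\epsilon_1=\delta/2$, and decrease $\epsilon_0$ so that $|v|_4,|h|_4\le\epsilon_1$. Suppose $\tilde h$ is another solution. By (4) and (12),
$$[h-\tilde h]=\|L(h-\tilde h)\|_0\le\tfrac14[h-\tilde h].$$
This quantity is finite, since $|Q(u)_n|\le C\|u\psi_n\|^2=O((n+1)^{-1/2})$ for both solutions. It therefore vanishes, and Lemma 1 gives $h=\tilde h$.

For two odd functions $v,\tilde v$, (12) gives $\|c-\tilde c\|_0\le\frac13[v-\tilde v]\le C\nu(v-\tilde v)$. By Lemma 2(d), $h$ depends continuously on $v$ in the uniform norm. Hence $p_v$ does so in total variation. ∎

### 3.4. Higher Dimensions and Additional Statistics

**Corollary 1** *Fix $\omega>0$ and a Gaussian $N(\mu,\Sigma)$ on $\mathbb R^d$ with $\Sigma$ positive definite. Its eigenvalues, with multiplicities, are shared by an infinite-dimensional family of smooth, strongly log-concave densities. Their ratios to the Gaussian density can be taken uniformly as close to $1$ as desired.*

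*Proof.* In principal coordinates the kernel and the density are products, so the operator is a tensor product. Replace one factor of the density by a translate of $p_v$. ∎

**Corollary 2** *Fix $\sigma,\omega$ and real functionals $t_1,\dots,t_k$ of a density on $\mathbb R$, continuous in total variation. There are two smooth, strongly log-concave densities, not related by a rigid motion, that have the eigenvalues (1) and the same values of $t_1,\dots,t_k$.*

*Proof.* Take a $(k+2)$-dimensional space of odd Schwartz functions with $\int xvp_0=0$. Choose a $k$-sphere in $\{\nu(v)\le\epsilon_0\}$ that lies in an affine hyperplane of this space missing the origin. The Borsuk–Ulam theorem gives two distinct points $v,\tilde v$ of the sphere at which the functionals agree, and necessarily $\tilde v\ne-v$. Both densities have mean zero. A rigid motion between them would thus be $x\mapsto\pm x$, forcing $\tilde v=\pm v$. ∎

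## 4. Mixtures with the Spectrum of a Single Gaussian

We now leave the neighborhood of the Gaussian and allow arbitrary probability measures.

**Definition 3** *The **center** and **spread** of an eigenfunction $\phi_n$ are*
$$b_n=\int x\,\phi_n^2\,dp,\qquad V_n=\int\|x-b_n\|^2\phi_n^2\,dp.$$

Lemma 4 below shows that they are finite.

**Theorem 2** *Fix $d\ge1$ and $\omega>0$. Let $\lambda_0>\lambda_1>\cdots>0$ be a finite or infinite sequence with sum $1$, and let $b_0,b_1,\dots$ be an arbitrary sequence in $\mathbb R^d$ of the same length. Some probability measure on $\mathbb R^d$ has exactly these eigenvalues and centers.*

On the line, distinctness is no restriction, since the eigenvalues of a strictly totally positive kernel are simple [7]. We do not claim that the measures in Theorem 2 have densities.

**Theorem 3** *Let $p$ be a probability measure on $\mathbb R$ with the eigenvalues (1). Then $\sum\lambda_nV_n\le\sigma^2$, and for every $\mu$,*
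$$\sigma^2\le\int(x-\mu)^2dp\le\sigma^2+\sum_n\lambda_n(b_n-\mu)^2.$$
*Equality holds on the left only for $p=N(\mu,\sigma^2)$. In particular, $p$ is Gaussian if its centers coincide, and hence if it is symmetric about a point.*

Thus on every non-Gaussian distribution with spectrum (1), the population variance estimate of [11] is strictly too small, although all consecutive eigenvalue ratios give the same estimate.

### 4.1. The Eigenvalues Control the Spreads

Rescale so that $\omega=1$. Define unit vectors $k_x\in\ell^2(\mathbb N_0^d)$ by $k_x(\alpha)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, so that $\langle k_x,k_y\rangle=K(x,y)$. The operator $\rho_p=\int k_x\otimes k_x\,dp$ has nonzero eigenvalues $\lambda_n$, with unit eigenvectors
$$e_n=\lambda_n^{-1/2}\int\phi_n(x)k_x\,dp,\qquad\langle e_n,k_x\rangle=\sqrt{\lambda_n}\,\phi_n(x).$$
Since $\sum\lambda_n=p(\mathbb R^d)$, the vector $k_x$ lies in the closed span of the $e_n$ for $p$-almost every $x$. Therefore

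$$p=\sum_n\lambda_n\phi_n^2\,p.\tag{15}$$

We will also use

$$\|\rho_p-\rho_q\|_{HS}^2=\iint K^2\,d(p-q)\,d(p-q).\tag{16}$$

The following inequality is modeled on the Thomas–Reiche–Kuhn sum rule of atomic spectroscopy.

**Lemma 4** *For every finite positive measure $p$, each $\phi_n$ decays exponentially. Put*
$$x_{mn}=\int x\phi_m\phi_n\,dp,\qquad J_{mn}=\|x_{mn}\|^2\left(\frac{\lambda_m}{\lambda_n}-\frac{\lambda_n}{\lambda_m}\right).$$
*Then for every $k$,*

$$\sum_{m\le k<n}J_{mn}\le d(k+1).\tag{17}$$

*If the eigenvalues are distinct, then*

$$V_k\le\frac{d(k+1)}{\lambda_k/\lambda_{k+1}-1}+\frac{dk}{\lambda_{k-1}/\lambda_k-1},\tag{18}$$

*where a term involving a nonexistent eigenvalue is omitted.*

*Proof.* For $w(x)=\min(e^{\|x\|},B)$ we have $w(x)K(x,y)\le2w(y)$. The eigenvalue equation gives
$$\lambda_n\|w\phi_n\|_\infty\le2e^t\|\phi_n\|_{L^1(p)}+2p(\|y\|>t)\,\|w\phi_n\|_\infty.$$
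Choose $t$ with $p(\|y\|>t)\le\lambda_n/4$ and let $B\to\infty$. This proves the decay.

Let $a_j$ be the lowering operator for the $j$th index on $\ell^2(\mathbb N_0^d)$. It is closed, has the same domain as its adjoint, and satisfies
$$a_jk_x=x_jk_x,\qquad\|a_j^*f\|^2=\|a_jf\|^2+\|f\|^2.$$
By the decay, $e_m$ is in this domain and $a_je_m=\lambda_m^{-1/2}\int x_j\phi_mk_x\,dp$. This vector lies in the closed span of the $e_n$, and
$$\langle e_n,a_je_m\rangle=\sqrt{\lambda_n/\lambda_m}\,(x_{mn})_j.$$
Apply Parseval's identity to $a_je_m$ and Bessel's inequality to $a_j^*e_m$, and sum over $j$. The result is $\sum_nJ_{mn}\le d$, with absolute convergence. Summing over $m\le k$ and using $J_{mn}=-J_{nm}$ gives (17).

Finally, $V_k=\sum_{n\ne k}\|x_{kn}\|^2$ and all terms in (17) are nonnegative. Using (17) at $k$ and at $k-1$ gives (18). ∎

### 4.2. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We first treat sequences of finite length $n$, without restricting their sum.

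**Step 1. A proper map.** Consider measures $\sum_{i<n}w_i\delta_{x_i}$ with positive weights and distinct points. Their eigenvalues are those of the positive definite matrix $A_{ij}=\sqrt{w_iw_j}K(x_i,x_j)$. If $y_m$ are its unit eigenvectors, then $b_m=\sum_iy_m(i)^2x_i$.

The measures with distinct eigenvalues form a manifold of dimension $(d+1)n$. On it, $\Phi=(\lambda,b)$ is a smooth map to the connected manifold
$$\{\lambda_0>\dots>\lambda_{n-1}>0\}\times\mathbb R^{dn}$$
of the same dimension.

Suppose the images of a sequence of measures converge in this target. The weights are bounded by the trace. The points are bounded by (18), since
$$\sum_i\|x_i\|^2=\sum_m(\|b_m\|^2+V_m).$$
Along a subsequence the points and weights converge. The limiting matrix has distinct positive eigenvalues, so the limiting weights are positive and the limiting points are distinct. Thus $\Phi$ is proper.

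**Step 2. Its degree.** Fix $\lambda$ and put $b_m=(\tau m,0,\dots,0)$ with $\tau$ large. For any preimage, (18) gives $V_m\le C^2$, with $C$ independent of $\tau$. Each $b_m$ therefore has an atom within distance $C$. These $n$ balls are disjoint, so we may label the atoms so that $\|x_m-b_m\|\le C$. The same bound forces $y_m(m)^2=1-O(\tau^{-2})$. The off-diagonal entries of $A$ are $O(e^{-\tau^2/4})$, and so $w_m=\lambda_m+O(\tau^{-2})$.

For large $\tau$, every preimage thus lies in the convex set
$$U=\{|w_m-\lambda_m|\le\epsilon,\ \|x_m-b_m\|\le C+1\text{ for all }m\},$$
where $\epsilon>0$ is fixed and less than a third of every eigenvalue and every gap. On $U$, the matrix $A-\operatorname{diag}(w)$ and its first derivatives are $O(e^{-\tau^2/4})$. Simple eigenvalues and their projections depend smoothly on the matrix, so $\Phi-\mathrm{id}=O(\tau e^{-\tau^2/4})$ in $C^1(U)$. By the contraction principle there is exactly one preimage, and it is a regular point.

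For a proper smooth map between manifolds of equal dimension with connected target, the parity of the number of preimages is the same at all regular values. Here it is odd. A point outside the image would be a regular value with no preimages, so $\Phi$ is onto.

**Step 3. Infinite sequences.** Let $p^{(n)}$ realize the first $n$ eigenvalues and centers. For fixed $m$, the probability measures $(\phi_m^{(n)})^2p^{(n)}$ have mean $b_m$ and, by (18), bounded second moments. By (15) and $\sum\lambda_m=1$, the sequence $p^{(n)}$ is tight. Hence a subsequence converges weakly to a probability measure $p$.

By (16), $\rho_{p^{(n)}}\to\rho_p$ in norm along this subsequence, so $p$ has exactly the prescribed eigenvalues. They are simple, so the eigenvectors converge up to sign and $(\phi_m^{(n)})^2\to\phi_m^2$ uniformly. Thus $(\phi_m^{(n)})^2p^{(n)}\to\phi_m^2p$ weakly. The second moment bound shows that the limit has mean $b_m$. ∎

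*Proof of Theorem 3.* For $m<n$ we have $\lambda_m\lambda_n/(\lambda_m-\lambda_n)^2\le r/(1-r)^2=\sigma^2$. Therefore, by (17),
$$\begin{aligned}\sum_n\lambda_nV_n&=\sum_{m<n}J_{mn}\frac{\lambda_m\lambda_n}{\lambda_m-\lambda_n}\le\sigma^2\sum_{m<n}J_{mn}(\lambda_m-\lambda_n)\\&\le\sigma^2\sum_k(k+1)(\lambda_k-\lambda_{k+1})=\sigma^2.\end{aligned}$$
Together with (15), this gives the upper bound.

The lower bound follows the usual argument that a thermal state has the least energy among states with its spectrum. Translate so that $\mu=0$, and let $e_n^0$ be the eigenvectors of $\rho_{p_0}$. They form an orthonormal basis, since $p_0$ has full support. Differentiating (2) in $z$ at $z=r$, with $y=x$, and rescaling gives
$$\sum_nn\langle e_n^0,k_x\rangle^2=\alpha x^2+\beta,\qquad\alpha>0.$$
By Ky Fan's maximum principle,
$$\alpha\int x^2dp+\beta=\sum_{k\ge1}\Big(1-\sum_{n<k}\langle e_n^0,\rho_pe_n^0\rangle\Big)\ge\sum_{k\ge1}r^k.$$
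Equality holds for $p_0$, so $\int x^2dp\ge\sigma^2$.

If equality holds for $p$, then $e_0^0,\dots,e_{k-1}^0$ span the top $k$-dimensional eigenspace of $\rho_p$ for every $k$. Hence $\rho_p=\rho_{p_0}$, and (16) gives $p=p_0$. If all centers equal $\mu$, the two bounds force this equality. Finally, if $p$ is symmetric about $\mu$, simplicity of the eigenvalues makes each $\phi_n^2$ symmetric, so $b_n=\mu$. ∎

### 4.3. Any Number of Components

**Corollary 3** *Fix $\sigma,\omega>0$ and an integer $G\ge2$. With $r$ as in (1), put*
$$\pi^g=\frac{(1-r)r^{g-1}}{1-r^G}\quad(g=1,\dots,G),\qquad\sigma_G^2=\frac{\omega^2r^G}{(1-r^G)^2}.$$
*For any $\mu^1,\dots,\mu^G\in\mathbb R$ there is a mixture $p=\sum_g\pi^gp^g$ with exactly the eigenvalues of $N(0,\sigma^2)$, in which $p^g$ has mean $\mu^g$ and $\sum_g\pi^g\operatorname{Var}(p^g)\le\sigma^2$. As the minimum distance between the means tends to infinity, the Wasserstein distance $W_1(p^g,N(\mu^g,\sigma_G^2))$ tends to zero for each $g$.*

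*Proof.* Let $I_g=\{n\ge0:n\equiv g-1\pmod G\}$. Apply Theorem 2 to the sequence (1), with $b_n=\mu^g$ for $n\in I_g$, and set
$$\pi^gp^g=\sum_{n\in I_g}\lambda_n\phi_n^2\,p.$$
The first assertions follow from (15) and Theorem 3.

Take any sequence of such mixtures whose separation tends to infinity. Fix $g$ and translate so that $\mu^g=0$. By the variance bound, along a subsequence $p^g$ converges in $W_1$ to some $q$, while the other components escape to infinity. So $p\to\pi^gq$ vaguely.

For each $n$, the functions $\phi_n=\lambda_n^{-1/2}\langle e_n,k_x\rangle$ are uniformly bounded and uniformly Lipschitz along the sequence. Passing to a further subsequence, each converges locally uniformly to some $\phi_n^\infty$. Since $K(x,\cdot)$ vanishes at infinity,
$$\pi^g\mathcal G_q^\omega\phi_n^\infty=\lambda_n\phi_n^\infty.$$

For $n\in I_g$, the probability measures $\phi_n^2p$ have mean zero and bounded variance. Their limit $\pi^g(\phi_n^\infty)^2q$ is therefore a probability measure with mean zero. Hence $q$ has the eigenvalues $\lambda_n/\pi^g$, $n\in I_g$, all with center zero.

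These are the numbers $(1-r^G)r^{Gi}$, $i\ge0$. They sum to one, so there are no other eigenvalues. Theorem 3 gives $q=N(0,\sigma_G^2)$. Every subsequential limit is the same, which proves the convergence. ∎

## 5. Conclusion

At one bandwidth, the explicit spectrum behind data spectroscopy does not characterize the Gaussian. Smoothness, strong log-concavity and uniform closeness of the density ratio to one do not change this, whereas symmetry does on the line. Without a parametric assumption, the eigenvalues also leave the number and positions of the components undetermined. The use of eigenvectors in [11, 12] to count and locate components therefore cannot in general be replaced by more eigenvalues at the same bandwidth.

Two questions remain open here: whether the measures of Theorem 2 are unique in general, and whether every finite Gaussian mixture has smooth isospectral deformations like those of Theorem 1.
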